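\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\begin{center}
\LARGE\bf Computing the Graphical Elastic Net in\\ Nearly Matrix Multiplication Time
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We propose a randomized algorithm for elastic net penalized estimation of a $p\times p$ precision matrix from an arbitrary symmetric input. At fixed tuning parameters, the linear rate given by Price, Molstad and Sherwood for proximal gradient descent calls for order $p^2$ matrix inversions per digit of accuracy, and accelerated rates call for order $p$ in the worst case. Our algorithm instead optimizes recursively over random principal submatrices. When the sample variances, the tuning parameters and the absolute row sums of the solution are bounded, it reaches accuracy $\epsilon$ from a cold start in $O\{p^{\omega+\eta}\log(1/\epsilon)\}$ expected operations, where $\omega$ is the exponent of matrix multiplication and $\eta>0$ is arbitrary. No bound on the condition number is assumed. We show that matrix multiplication reduces to problems in this class, and that proximal gradient descent with a fixed step size does lose the factor $p^2$ on it. For every input, our linear rate is at least as fast as the accelerated rate, up to $p^\eta$ and a logarithm. For every correlation matrix, it costs at most order $p^{1/4+\eta}$ inversions per digit at fixed tuning parameters.
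\end{abstract}

\section{Introduction}

Precision matrices are the basic parameters of Gaussian graphical models and of discriminant analysis. When the number of variables $p$ is large they are usually estimated by penalizing the normal likelihood \citep{glasso}, and procedures for several classes solve such problems many times over. It is therefore natural to ask how much more a penalized estimator must cost than a single matrix inversion.

Let $\Sp^p$ and $\Sp^p_+$ be the symmetric and the positive definite matrices of order $p$. Given $S\in\Sp^p$ and $\gamma_1,\gamma_2\ge0$, we study the \emph{graphical elastic net}
\begin{equation}\label{gen}
\Omega^*=\argmin_{\Omega\in\Sp^p_+}F(\Omega),\qquad
F(\Omega)=\tr(S\Omega)-\log\det\Omega+\gamma_1\|\Omega\|_1+\gamma_2\|\Omega\|_F^2,
\end{equation}
where $\|\Omega\|_1=\sum_{j,k}|\Omega_{jk}|$. We assume that the minimizer exists, as it always does when $\gamma_2>0$, and write $\Sigma^*=(\Omega^*)^{-1}$. Problem \eqref{gen} is the blockwise update for the cluster fusion estimator of \citet{price}, in which $S$ may be indefinite.

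\citet{price} solved \eqref{gen} by a proximal gradient method, GEN-ISTA, which extends the algorithm of \citet{rolfs} and inverts one matrix per iteration. Let $\rho_1(A)\ge\dots\ge\rho_p(A)$ be the eigenvalues of $A$. Their Theorem 1 gives the contraction constant
\begin{equation}\label{old}
\delta=1-\frac{2}{1+\kappa},\qquad
\kappa=\frac{2\gamma_2+\alpha^{-2}}{2\gamma_2+\{\beta+\sqrt p(\beta-\alpha)\}^{-2}}
\ \ge\ \kappa_*=\frac{2\gamma_2+\rho_1(\Sigma^*)^2}{2\gamma_2+\rho_p(\Sigma^*)^2},
\end{equation}
where $\alpha I\preceq\Omega^*\preceq\beta I$ are explicit bounds with $\alpha^{-1}\ge\rho_1(S)+\gamma_1p$. For a correlation matrix $S$ and fixed positive tuning parameters, $\kappa$ has order $p^2$.

Several results improve on \eqref{old}. \citet{atchade} showed that proximal gradient descent eventually converges at a rate set by the condition number of $\Omega^*$ itself. Accelerated and splitting methods \citep{nesterov,giselsson,upadhyaya} depend on the square root of the curvature ratio, which near the solution means order $\sqrt{\kappa_*}$ iterations per digit. However, one strong common factor among the variables makes $\kappa_*$ of order $p^2$ (Section \ref{example}). If an inversion costs $p^\omega$, these bounds are then $p^{\omega+2}$ and $p^{\omega+1}$ per digit. Proximal Newton methods \citep{hsieh,trandinh} need few iterations near the solution, but each iteration is a lasso problem in order $p^2$ variables. Solving it by randomized coordinate descent \citep{richtarik,lin} replaces $\rho_1(\Sigma^*)$ by the diagonal of $\Sigma^*$, at a cost of order $p^3$ for each pass through the entries. Row-wise methods \citep{mazumder,kovacs} also take cubic time per pass on dense problems.

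In this article, we propose a \emph{graphical elastic net recursive sampling} algorithm (GEN-RS) whose number of passes does not depend on $\rho_1(\Sigma^*)$ and whose passes cost little more than an inversion. Theorem \ref{main} replaces $\kappa$ by $\sqrt\chi$, up to $p^\eta$ and a logarithm, for a quantity $\chi\le4\kappa_*$ that stays bounded in the presence of common factors. It also bounds the cost of reaching the region where this rate holds. The total is $O\{p^{\omega+\eta}\log(1/\epsilon)\}$ when the diagonal of $S$, the tuning parameters and the absolute row sums of $\Omega^*$ are bounded. The main step is a sampling inequality for the log determinant itself: a principal submatrix that keeps each index with probability $q$ retains nearly a fraction $q^2$ of the available decrease, even far from the solution.

Some of our tools are borrowed. Repeated recursion on smaller random instances is the strategy of \citet{karger}, and \citet{harvey} used recursion on blocks of an inverse to reach matrix multiplication time. For linear systems, \citet{dmy} and \citet{ds} used multilevel randomized methods to remove the effect of large eigenvalues. The outer loop of our second phase is the inexact accelerated proximal point method of \citet{guler}, \citet{frostig} and \citet{catalyst}.

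\section{The graphical elastic net and its local problems}

\subsection{Notation}

Fix $\omega\in[2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ \citep{williams}, and a recent preprint allows every $\omega>9/4$ \citep{openai}. Block elimination tests positive definiteness, and gives the inverse and determinant of a positive definite matrix, at the same cost. We count exact arithmetic operations, comparisons, elementary functions and uniform random draws. Rounding is done by bisection, whose logarithmic cost is absorbed in our bounds.

Let $\|A\|_\infty=\max_j\sum_k|A_{jk}|$. We often use that a symmetric matrix is dominated, in the order $\preceq$, by the diagonal matrix of its absolute row sums. For $U\succeq0$ let $\|X\|_U^2=\tr(UXUX)$, which is nondecreasing in $U$. Let $\varphi(x)=x-\log(1+x)$, with $\varphi(x)=\infty$ for $x\le-1$, and let $\phi_\Sigma(X)$ be the sum of $\varphi$ over the eigenvalues of $\Sigma^{1/2}X\Sigma^{1/2}$. We have $\varphi(x)\ge x^2/\{2(1+|x|)\}$ for all $x$, and $\varphi(x)\le4x^2/5$ for $x\ge-1/2$. Hence
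\begin{equation}\label{phi}
\phi_\Sigma(X)\ge\frac{\|X\|_\Sigma^2}{2(1+\|X\|_\Sigma)},\qquad\text{and}\qquad
\phi_\Sigma(X)\le\tfrac45\|X\|_\Sigma^2\quad\text{if }\|X\|_\Sigma\le\tfrac12 .
\end{equation}

Two quantities govern the cost of our algorithm. The first is
\[
K=\sigma(R)R,\qquad R=\|\Omega^*\|_\infty,\qquad \sigma(R)=\max_j|S_{jj}|+\gamma_1+2\gamma_2R .
\]
Optimality gives $\Sigma^*_{jj}=S_{jj}+\gamma_1+2\gamma_2\Omega^*_{jj}\le\sigma(R)$, so $K\ge\Sigma^*_{jj}\Omega^*_{jj}\ge1$. For the second, given $\Omega\in\Sp^p_+$ with inverse $\Sigma$, let
\[
v=\frac{\tr\Sigma}{p},\qquad
m=\frac1p\sum_{j,k}|\Omega_{jk}|\sqrt{\Sigma_{jj}\Sigma_{kk}},
\]
and define
\[
\chi_1(\Omega)=\max_{x,y}\frac{(x+v)(y+v)+2\gamma_2}{xy+2\gamma_2},\qquad
\chi_2(\Omega)=(1+m)^2,\qquad
\chi=\min\{\chi_1(\Omega^*),\chi_2(\Omega^*)\},
\]
where $x$ and $y$ range over the eigenvalues of $\Sigma$.

\subsection{Local problems}\label{local}

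We call $\psi:\Sp^n\to\mathbb R$ \emph{separable} if $\psi(X)=\sum_{j,k}\psi_{jk}(X_{jk})$, where $\psi_{jk}=\psi_{kj}$ is convex and piecewise quadratic with a bounded number of pieces. It has \emph{slope} $s$ if every $\psi_{jk}$ is $s$-Lipschitz.

A \emph{local problem} consists of an objective $\Phi=\psi-\log\det$ with $\psi$ separable, a point $\Omega\in\Sp^n_+$, and positive integer weights $w_1,\dots,w_n$. We take $\Phi=\infty$ outside $\Sp^n_+$, and write
\[
\Sigma=\Omega^{-1},\quad W=\diag(w_j),\quad |w|=\sum_jw_j,\quad
\ell(X)=\psi(\Omega+X)-\psi(\Omega)-\tr(\Sigma X).
\]
The function $\ell$ is separable, with $\ell_{jk}(0)=0$. The \emph{gain} of $X$ and the \emph{value} of the problem are
\[
G(X)=\Phi(\Omega)-\Phi(\Omega+X)=-\ell(X)-\phi_\Sigma(X),\qquad
V=\max\Big\{G(X):\sum_k|X_{jk}|\le w_j\ \text{for all }j\Big\}.
\]
Thus a local problem may also be specified by $(\ell,\Sigma,w)$. For $s\ge1$, it is \emph{$s$-regular} if $\psi$ has slope $s$, $\max_j\Sigma_{jj}\le s$, and $\Omega\preceq W$. In that case $\ell$ has slope $2s$.

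We make weights equal by copying indices. Give index $j$ a total of $n_j$ copies, and let $P_{aj}$ be $1$ if $a$ is a copy of $j$ and $0$ otherwise. For copies $a$ of $j$ and $b$ of $k$, put $\tilde\ell_{ab}(x)=\ell_{jk}(n_jn_kx)/(n_jn_k)$. Jensen's inequality gives
\begin{equation}\label{jensen}
\ell(P^\top XP)\le\tilde\ell(X),
\end{equation}
with equality when $X_{ab}$ depends only on $(j,k)$.

The \emph{expansion} of a local problem takes $n_j=2w_j$. It is specified by $\tilde\ell$, the matrix $\tilde\Sigma=P\Sigma P^\top+I$, and unit weights, and its gain is denoted by $\tilde G$. In statistical terms, each variable is replaced by independent noisy measurements of it. The \emph{restriction} of the expansion to a set $J$ of copies keeps only $\tilde\Sigma_{JJ}$ and the $\tilde\ell_{ab}$ with $a,b\in J$. Its gain agrees with $\tilde G$ on matrices supported on $J\times J$. If the original problem is $s$-regular, the expansion and all its restrictions are $4s$-regular.

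\section{Computation}

\subsection{Overview}

A \emph{step of quality $\theta$} for a local problem is a random $X$ with $G(X)\ge0$ and $\E G(X)\ge\theta V$. A \emph{solver} produces a step of quality $1/8$ for every $s$-regular problem with unit weights. In Section \ref{recursion} we use any solver to build a faster one. In Section \ref{genrs} we use a fast solver to approach $\Omega^*$, and then switch to quadratic models. Below, $c$ and $C$ are positive constants that may depend on $s$, $\eta$ and $\omega$ and may change between occurrences.

\subsection{Recursive sampling algorithm}\label{recursion}

We use three operations.
\begin{itemize}
\item \emph{Repair at level $s$.} For $j=1,\dots,n$ in turn, if the current $\Sigma_{jj}$ exceeds $s$, add $1/s-1/\Sigma_{jj}$ to $\Omega_{jj}$.
\item \emph{Proximal step.} Return the minimizer of $\ell(X)+2s^2n^2\|X\|_F^2$.
\item \emph{Sampled step with rate $q$.} Form $J$ by keeping each copy in the expansion independently with probability $q$. Apply a solver to the restriction to $J$, pad its output $X$ with zeros, and return $P^\top XP$.
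\end{itemize}

Suppose that a step of quality $\theta$ is available for all $2s$-regular problems of order $n$ with $|w|\le3n$. Given an $s$-regular problem with unit weights, we proceed as follows.
\begin{enumerate}
\item Compute the proximal step and its gain $g_0$. If $g_0=0$, return $0$.
\item For each $g\in\{g_0,2g_0,4g_0,\dots\}$ with $g\le\min(2sn,16s^2n^4g_0)$, define
\[
\Phi_g(\Omega')=\Phi(\Omega')+\frac{g}{2n}\|\Omega'-\Omega\|_1 .
\]
Starting from $\Omega'=\Omega$, perform $\lceil1/\theta\rceil$ rounds of the following.
\begin{enumerate}
\item Repair $\Omega'$ at level $2s$. If $\|\Omega'-\Omega\|_1>n$, end the run for this $g$.
\item Set $w_j=1+\lceil\sum_k|\Omega'_{jk}-\Omega_{jk}|\rceil$, and add to $\Omega'$ a step for $(\Phi_g,\Omega',w)$.
\end{enumerate}
\item Return whichever of the proximal step and the final matrices $\Omega'-\Omega$ has the largest gain.
\end{enumerate}
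The first solver uses proximal steps in 2(b). Each later solver uses sampled steps that call its predecessor.

\subsection{Graphical elastic net algorithm}\label{genrs}

Write $F=\psi-\log\det$ with $\psi_{jk}(x)=S_{jk}x+\gamma_1|x|+\gamma_2x^2$. Let $R_0>0$ solve $\sigma(R_0)R_0=1$. \emph{Phase I} runs the following trial for $\hat R=R_0,2R_0,4R_0,\dots$ until one succeeds.
\begin{enumerate}
\item Put $\hat K=\sigma(\hat R)\hat R$, and change variables from $\Omega$ to $\sigma(\hat R)\Omega$. In the new variables let $\bar\psi_{jk}(x)=\inf_y\{\psi_{jk}(y)+|x-y|\}$. The trial fails if one of these is $-\infty$. Set $\Omega=I$ and $L=\lceil C\log(2p\hat K)\rceil$.
\item For $\nu=1,2^{-1},\dots,2^{-L}$, perform $\lceil C\hat K^2L^5\rceil$ rounds of the following.
\begin{enumerate}
\item Repair $\Omega$ at level $2$. The trial fails if $\|\Omega\|_1>8p\hat K$.
\item Set $w_j=\lceil\hat K+\sum_k|\Omega_{jk}|\rceil$. Add to $\Omega$ a sampled step with rate $1/\hat K$ for the objective $\bar\psi+\nu\|\cdot\|_1-\log\det$.
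\end{enumerate}
\item With $t=1/(4p^2)$, compute
\[
\Omega^+=\argmin_{X\in\Sp^p}\Big\{\psi(X)+\frac1{2t}\|X-\Omega-t\Omega^{-1}\|_F^2\Big\},\qquad
\Xi=\frac{\Omega-\Omega^+}{t}+\Omega^{-1}-(\Omega^+)^{-1}.
\]
The trial succeeds if $\Omega^+\in\Sp^p_+$ and $\|\Xi\|_{\Omega^+}\le1/10$. In that case $\Omega^{(0)}$ is $\Omega^+$ in the original variables.
\end{enumerate}

\emph{Phase II} obtains $\Omega^{(k+1)}$ from $\Omega=\Omega^{(k)}$, with $\Sigma$ and $\ell$ defined from $\psi$ as in Section \ref{local}.
\begin{enumerate}
\item Compute upper estimates of $\chi_1(\Omega)$ and $\chi_2(\Omega)$ that are correct within a constant factor, and let $\hat\chi$ be the smaller. In the first case put $D=vI$. In the second put $D=\diag(m\Sigma_{jj}/r_j)$, where $r_j=\sum_k|\Omega_{jk}|\sqrt{\Sigma_{jj}\Sigma_{kk}}$.
\item Let $U=\Sigma+D$, $a=1/(2\sqrt{\hat\chi})$ and $\mathcal M(X)=\ell(X)+\|X\|_\Sigma^2$. Starting from $X=Z=0$, repeat $\lceil4/a\rceil$ times:
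\begin{enumerate}
\item Set $Y=X+a(1-a)(Z-X)$.
\item Use Lemma \ref{quadratic} to find $X^+$ whose expected suboptimality for $\mathcal M+\|\cdot-Y\|_U^2$ is at most $a/(16\hat\chi)$ times that of $X$.
\item Set $Z=X+(X^+-X)/a$, and then $X=X^+$.
\end{enumerate}
\item Set $\Omega^{(k+1)}=\Omega+X$ if $\mathcal M(X)\le0$, and $\Omega^{(k+1)}=\Omega$ otherwise.
\end{enumerate}
Neither $K$ nor $\chi$ has to be supplied.

\subsection{Convergence Analysis of GEN-RS Algorithm}

We state five lemmas and then the main result. All proofs are in the Appendix. The first lemma measures how far the log determinant lies above its chords. This surplus will pay for the errors caused by copying and sampling.

\begin{lemma}\label{segment}
Let $\Omega,\Omega+H\in\Sp^n_+$, $\Omega+H/2\preceq2W$ and $0<\theta\le1/4$. Put $N=\Omega+\theta H$ and $T=\tr(N^{-1}HW^{-1}H)$. Then $\theta HW^{-1}H\preceq4N$ and
\[
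\log\det N\ge(1-\theta)\log\det\Omega+\theta\log\det(\Omega+H)+\theta T/16 .
\]
\end{lemma}

Next we show that expansion loses only a constant factor. Split the copies into sets $A_1$ and $A_2$, each containing $w_j$ copies of every index $j$.

\begin{lemma}\label{copies}
For an $s$-regular problem, $G(P^\top XP)\ge\tilde G(X)$ for every symmetric $X$. Moreover, there is an $\tilde H$ that vanishes on $A_1\times A_1$ and $A_2\times A_2$ and satisfies $\|\tilde H\|_\infty\le1$ and $\tilde G(\tilde H)\ge V/48$.
\end{lemma}

The bipartite form of $\tilde H$ allows us to sample one side at a time.

\begin{lemma}\label{sampling}
Consider an $s$-regular problem of order $n$ with unit weights. Let $H$ have finite gain and $\|H\|_\infty\le1$, and let $A$ be a set of indices for which $H_{AA}$ is diagonal. Let $\xi_i$, $i\in A$, be independent Bernoulli variables with mean $q\in(0,1]$. There is a matrix $H'$, depending on $\xi$, with finite gain and $\|H'\|_\infty\le1$, such that
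\[
\E G(H')\ge q\tau G(H),\qquad\tau=c\log^{-2}(2n/q).
\]
Row $i$ of $H'$ is zero whenever $\xi_i=0$. Zero rows and zero off-diagonal entries of $H$ remain zero in $H'$.
\end{lemma}

Apply Lemma \ref{sampling} to $\tilde H$ with $A=A_1$, and then conditionally to the result with $A=A_2$. The outcome is supported on $J\times J$, so the restriction to $J$ has expected value at least $q^2\tau^2V/48$. By the first part of Lemma \ref{copies}, a sampled step therefore has quality
\begin{equation}\label{quality}
\theta=c\,q^2\log^{-4}(4|w|/q).
\end{equation}
About $q^{-2}$ problems of order $qn$ thus replace one problem of order $n$. This is a saving whenever the cost grows faster than $n^2$.

\begin{lemma}\label{solver}
For every $s\ge1$ and $\eta>0$, a bounded number of applications of the construction in Section \ref{recursion} gives a solver with expected cost $O(n^{\omega+\eta})$.
\end{lemma}

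A simpler version of the recursion handles the quadratic problems in Phase II.

\begin{lemma}\label{quadratic}
Let $\Sigma\in\Sp^p_+$, let $D$ be positive and diagonal with $\sum_j\Sigma_{jj}/D_{jj}\le p$, and let $\ell$ be separable. From any starting point, the suboptimality for $Q(X)=\ell(X)+\|X\|_\Sigma^2+\|X\|_{\Sigma+D}^2$ can be reduced in expectation by the factor $\epsilon\in(0,1/2)$ at expected cost $O\{p^{\omega+\eta}\log(1/\epsilon)\}$.
\end{lemma}

\begin{theorem}\label{main}
Let $S\in\Sp^p$ and $\gamma_1,\gamma_2\ge0$ be such that \eqref{gen} has a solution, and fix $\eta\in(0,1]$. The constants below depend only on $\eta$ and on the matrix multiplication algorithm.
\begin{enumerate}
\item[(a)] Phase I takes $O(p^{\omega+\eta}K^{2+\eta})$ expected operations, and $F(\Omega^{(0)})-F(\Omega^*)\le1/100$.
\item[(b)] From any point with this property, each iteration of Phase II takes $O\{p^{\omega+\eta}\sqrt\chi\log(2\chi)\}$ expected operations, and
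\[
\E\{F(\Omega^{(k)})-F(\Omega^*)\}\le\tfrac1{100}(7/8)^k,\qquad
\E\|\Omega^{(k)}-\Omega^*\|_F^2\le(7/8)^k\rho_1(\Omega^*)^2 .
\]
\item[(c)] We always have $\chi\le\min\{4\kappa_*,(1+K)^2\}$. If $S\succeq0$ and $\max_jS_{jj}\le1$, then also
\[
\sqrt\chi\le\min\left\{p^{1/4}\Big(2+\frac{1+\gamma_1}{\sqrt{2\gamma_2}}\Big),\ \
2+\frac{1+2\gamma_2\max_j\Omega^*_{jj}}{\gamma_1}\right\}.
\]
\end{enumerate}
\end{theorem}

When $K$ is bounded, the whole computation costs $O\{p^{\omega+\eta}\log(1/\epsilon)\}$. For an arbitrary correlation matrix and fixed positive tuning parameters, the cost per digit falls from $p^{\omega+2}$ under \eqref{old} to $p^{\omega+1/4+\eta}$. For the graphical lasso, where $\gamma_2=0$, it is $O(p^{\omega+\eta})$ at every fixed $\gamma_1>0$.

The theorem has two limitations. First, $K$ can grow with $p$, and Phase I may then dominate the cost. That cost does not depend on $\epsilon$, and any other convergent method can supply $\Omega^{(0)}$. Second, the constants grow rapidly as $\eta$ decreases, so we make no claim about speed at practical values of $p$.

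\section{An example with a common factor}\label{example}

We now show that the improvement cannot come from a finer analysis of GEN-ISTA with a fixed step size, and that lowering our exponent below $\omega$ would give a correspondingly faster way to multiply integer matrices. Let $p\ge2$, $\gamma_1=\gamma_2=1/8$, and
\[
S_0=\frac12I+\Big\{\frac98+\frac1{4(p+1)}\Big\}\mathbf 1\mathbf 1^\top .
\]

\begin{proposition}\label{sharp}
Let $E\in\Sp^p$ satisfy $E\mathbf 1=0$ and $\|E\|_\infty\le1$, and let $0\le\epsilon\le1/\{4(p+1)\}$. Then $S=S_0+\epsilon E$ is positive definite and has $K\le9$. Moreover:
\begin{enumerate}
\item[(a)] For $S=S_0$ and any step size, every contraction constant for GEN-ISTA that is valid in a neighborhood of $\Omega^*$ is at least $1-5/(2p^2)$.
\item[(b)] The product of two $n\times n$ integer matrices with entries bounded by $b\ge1$ in absolute value can be recovered, in $O(n^2)$ operations and roundings, from a solution of one such problem with $p=6n$ to Frobenius accuracy $c(nb)^{-6}$.
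\end{enumerate}
\end{proposition}

\section{Appendix}

\subsection{Proof of Lemma \ref{segment}}

\begin{proof}
Let $\lambda>-1$ range over the eigenvalues of $\Omega^{-1}H$. The eigenvalues of $N^{-1}H(\Omega+H/2)^{-1}H$ are
\[
z(\lambda)=\frac{\lambda^2}{(1+\theta\lambda)(1+\lambda/2)} .
\]
We have $\theta z(\lambda)\le2$ for $\lambda\ge0$, and $\theta z(\lambda)\le2/3$ for $\lambda<0$. Since $W^{-1}\preceq2(\Omega+H/2)^{-1}$, the first claim follows, and also $T\le2\sum_\lambda z(\lambda)$.

The function $u\mapsto\log(1+u\lambda)-u\log(1+\lambda)$ vanishes at $0$ and $1$, so its value at $\theta$ is
\[
\int_0^1\min(u,\theta)\{1-\max(u,\theta)\}\frac{\lambda^2\,du}{(1+u\lambda)^2}
\ge\frac\theta2\int_\theta^{1/2}\frac{\lambda^2\,du}{(1+u\lambda)^2}
=\frac\theta2\Big(\frac12-\theta\Big)z(\lambda)\ge\frac\theta8z(\lambda).
\]
Summing over $\lambda$ gives the second claim.
\end{proof}

\subsection{Proof of Lemma \ref{copies}}

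\begin{proof}
The matrix $B=\Sigma^{1/2}P^\top\tilde\Sigma^{-1/2}$ is a contraction, and $\Sigma^{1/2}P^\top XP\Sigma^{1/2}=BYB^\top$ for $Y=\tilde\Sigma^{1/2}X\tilde\Sigma^{1/2}$. Let $(\lambda_l,y_l)$ and $(\mu_k,u_k)$ be orthonormal eigensystems of $Y$ and $BYB^\top$. Then $\mu_k=\sum_l(u_k^\top By_l)^2\lambda_l$, and these coefficients have row and column sums at most one. Since $\varphi$ is convex and nonnegative with $\varphi(0)=0$, we obtain $\phi_\Sigma(P^\top XP)\le\phi_{\tilde\Sigma}(X)$. With \eqref{jensen}, this proves the first claim.

Let $H$ attain $V$, so that $H\preceq W$. Take $\theta=1/48$, and let $N\preceq2W$ and $T$ be as in Lemma \ref{segment}. If $a$ and $b$ are copies of $j$ and $k$ on different sides, put $\tilde H_{ab}=\theta H_{jk}/(2w_jw_k)$. Put $\tilde H_{ab}=0$ otherwise. Then $\|\tilde H\|_\infty\le\theta/2$, $\tr\tilde H=0$ and $\tilde HP=(\theta/2)PW^{-1}H$. Using $P^\top P=2W$,
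\[
P^\top\tilde HP=\theta H,\qquad
P^\top\tilde H^2P=\frac{\theta^2}2HW^{-1}H,\qquad
\|\tilde H\|_F^2=\frac{\theta^2}2\|H\|_{W^{-1}}^2\le\theta^2T .
\]
Furthermore, $\tilde\ell(\tilde H)=\ell(2\theta H)/2\le\theta\ell(H)$ and $\tr(\tilde\Sigma\tilde H)=\theta\tr(\Sigma H)$.

Because $\tilde\Sigma=[P,I]\diag(\Sigma,I)[P,I]^\top$, the eigenvalues of $I+\tilde\Sigma\tilde H$ other than one are those of
\[
\begin{pmatrix}\Sigma&0\\0&I\end{pmatrix}
\begin{pmatrix}N&P^\top\tilde H\\ \tilde HP&I+\tilde H\end{pmatrix}.
\]
In the second factor, $I+\tilde H\succeq I/2$. Its Schur complement therefore dominates $N-\theta^2HW^{-1}H$, which dominates $N/2$ by Lemma \ref{segment}. Hence $\tilde G(\tilde H)$ is finite. We have $\log\det(I+\tilde H)\ge-\|\tilde H\|_F^2$, and $\log(1-x)\ge-2x$ on $[0,1/2]$, so
\[
\log\det(I+\tilde\Sigma\tilde H)\ge\log\det N-\log\det\Omega-3\theta^2T .
\]
Lemma \ref{segment} now gives $\tilde G(\tilde H)\ge\theta G(H)+\theta T/16-3\theta^2T=V/48$.
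\end{proof}

\subsection{Proof of Lemma \ref{sampling}}

We use the matrix Bernstein inequality \citep[Theorem 1.4]{tropp}. If $Y$ is a sum of independent, centered, symmetric matrices of order $n$ with spectral norms at most $r$, and $\E Y^2\preceq uI$, then
\[
\Pr\{\rho_n(Y)\le-x\}\le n\exp\Big(-\frac{x^2/2}{u+rx/3}\Big),\qquad x>0 .
\]

\begin{proof}
Put $\theta=q\tau$, and take $N$ and $T$ from Lemma \ref{segment} with $W=I$. Since $\Omega/2\preceq N\preceq2I$, the entries of $N^{-1}$ are at most $2s$ in absolute value. With $e_i$ the $i$th coordinate vector, let $a_i=N^{-1/2}e_i$, $b_i=N^{-1/2}He_i$ and $\beta_i=\|b_i\|^2$. Then
\begin{equation}\label{ab}
\|a_i\|^2\le2s,\quad \beta_i\le2s,\quad H_{ii}^2\le2\beta_i,\quad
\sum_{i=1}^n\beta_i=T,\quad \theta\sum_{i=1}^nb_ib_i^\top\preceq4I .
\end{equation}
The second bound uses $\|H\|_\infty\le1$, and the last is Lemma \ref{segment}.

For $i\in A$, let $H_i$ agree with $H$ in row and column $i$ and vanish elsewhere. Let $H_0=H-\sum_{i\in A}H_i$. These matrices have disjoint supports because $H_{AA}$ is diagonal. Define
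\[
\hat H=\theta H_0+\sum_{i\in A}\xi_i\big(\tau H_i+\tau^{3/2}\beta_ie_ie_i^\top\big).
\]
This matrix has the required zeros, and $\|\hat H\|_\infty\le\tau+2s\tau^{3/2}\le1$ when $c$ is small. The added diagonal terms serve to keep $\Omega+\hat H$ positive definite. Convexity in each entry and the slope bound give
\begin{equation}\label{penalty}
\E\psi(\Omega+\hat H)\le(1-\theta)\psi(\Omega)+\theta\psi(\Omega+H)+s\theta\sqrt\tau\,T .
\end{equation}

For the determinant, write $N^{-1/2}(\Omega+\hat H)N^{-1/2}=M^{1/2}(I+Y)M^{1/2}$, where
\begin{gather*}
M=I+q\tau^{3/2}\sum_{i\in A}\beta_ia_ia_i^\top,\qquad
Y=\sum_{i\in A}(\xi_i-q)M^{-1/2}Z_iM^{-1/2},\\
Z_i=\tau\big\{a_ib_i^\top+b_ia_i^\top+(\sqrt\tau\beta_i-H_{ii})a_ia_i^\top\big\}.
\end{gather*}
By \eqref{ab}, $\|Z_ix\|\le C\tau(\sqrt{\beta_i}\,|a_i^\top x|+|b_i^\top x|)$ for every vector $x$. Thus $Z_i^2\preceq C\tau^2(\beta_ia_ia_i^\top+b_ib_i^\top)$ and $\|Z_i\|_F^2\le C\tau^2\beta_i$. As $M\succeq I$,
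\[
\E Y^2\preceq CM^{-1/2}\{\sqrt\tau(M-I)+4\tau I\}M^{-1/2}\preceq C\sqrt\tau I,\qquad
\E\|Y\|_F^2\le C\theta\tau T .
\]
Each summand of $Y$ has norm at most $C\tau$. The event $\mathcal B=\{\rho_n(Y)<-1/2\}$ therefore has probability at most $n\exp(-c_1/\sqrt\tau)$, where $c_1>0$ depends only on $s$. Also $\|Y\|_F^2\le CnT$ for every outcome, so $\mathcal B$ is empty unless $4CnT\ge1$. In either case,
\[
\Pr(\mathcal B)\le Cn^2T\exp(-c_1/\sqrt\tau).
\]

Let $H'=0$ on $\mathcal B$ and $H'=\hat H$ otherwise. Outside $\mathcal B$, the inequalities $\log\det M\ge0$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ show that
\[
G(H')\ge\Gamma:=\psi(\Omega)-\psi(\Omega+\hat H)+\log\det N-\log\det\Omega+\tr Y-\|Y\|_F^2 .
\]
For every outcome, the three differences in $\Gamma$ are at most $sn$, $\theta\tr(\Sigma H)\le sn$ and $n/4$, respectively. Hence $\E G(H')\ge\E\Gamma-3sn\Pr(\mathcal B)$. By \eqref{penalty}, Lemma \ref{segment} and $\E Y=0$,
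\[
\E G(H')\ge\theta G(H)+\theta T\Big\{\frac1{16}-C\sqrt\tau-\frac{Cn^3}{q\tau}\exp(-c_1/\sqrt\tau)\Big\}.
\]
The exponential equals $\{q/(2n)\}^{c_1/\sqrt c}$. The expression in braces is therefore nonnegative for all $n$ and $q$ once $c$ is small enough.
\end{proof}

\subsection{Proof of Lemma \ref{solver}}

\begin{proof}
\emph{Repair.} Suppose $\psi$ has slope $s$. During the $j$th increment, $\Sigma_{jj}$ falls to $s$, so $-\log\det$ decreases at least as fast as $\psi$ can increase. Every increment decreases $\Sigma$ in the order $\preceq$. A repair therefore does not increase $\Phi$, and it ends with $\max_j\Sigma_{jj}\le s$. The increments for the first half of the indices depend only on the corresponding principal block of $\Sigma$. We compute them recursively from that block, recompute the inverse, and treat the second half in the same way. Two recursive calls of half the order and $O(n^\omega)$ further work give a total cost of $O(n^\omega)$.

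\emph{Proximal step.} Put $t=1/(4s^2n^2)$. The step satisfies $|X_{jk}|\le2st$, and $\rho_1(\Sigma)\le sn$, so $\|X\|_\Sigma\le sn\|X\|_F\le1/2$. By \eqref{phi}, $\phi_\Sigma(X)\le\|X\|_F^2/(2t)$. Let $H$ attain $V$. For $\theta\in[0,1]$, comparing $X$ with $\theta H$ gives
\[
G(X)\ge\theta\{V+\phi_\Sigma(H)\}-\theta^2\|H\|_F^2/(2t).
\]
Since $\Omega+uH\preceq2|w|I$ for $u\in[0,1]$, Taylor's formula gives $\phi_\Sigma(H)\ge\|H\|_F^2/(8|w|^2)$. Taking $\theta=t/(4|w|^2)$ shows that the step has quality $1/(16s^2|w|^4)$.

\emph{The construction is a solver.} For unit weights we have $V\le16s^2n^4g_0$, and $V\le2sn$ because $G\le-\ell$. If $g_0\ge V$ there is nothing to prove. Otherwise one of the $O(\log 2n)$ values of $g$ satisfies $g\le V<2g$.

In step 2(b), for every $g$, the separable part of $\Phi_g$ has slope $2s$, $|w|\le3n$, and $\Omega'\preceq W$ because $\Omega\preceq I$. The problem is thus $2s$-regular. Now fix $g$ with $g\le V<2g$, and let $H$ attain $V$. The absolute row sums of $\Omega+H-\Omega'$ are at most $w_j$, and $\Phi_g(\Omega+H)\le\Phi(\Omega)-g/2$.

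Let $y_i=\Phi(\Omega)-\Phi_g(\Omega')\ge0$ after $i$ rounds. If the run ends early, define $y_i$ from that round onward as $\Phi(\Omega)-\Phi(\Omega')$, which exceeds the preceding value by at least $g/2$. In all cases,
\[
\E(y_{i+1}\mid\text{past})\ge y_i+\theta(g/2-y_i).
\]
The expected final gain is therefore at least $(1-e^{-1})g/2\ge V/8$.

\emph{Cost.} Call $d>\omega$ attainable if, for every $s$ and every bound on the number of quadratic pieces, finitely many applications of the construction give a solver with expected cost $O(n^d)$. Each application increases $s$ and the number of pieces by at most a constant factor. Proximal steps show that $\omega+5$ is attainable.

Suppose $d$ is attainable. In a sampled step we draw $J$ by geometric waiting times and form only the restriction to $J$. Since $|J|$ is binomial, $\E|J|^d\le C(1+q|w|)^d$. With $q=n^{\omega/d-1}$, a round thus has expected cost $O(n^\omega)$. By \eqref{quality}, the new solver has expected cost
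\[
O\big\{n^{\omega+2(d-\omega)/d}\log^5(2n)\big\}.
\]
The infimum $d_0$ of the attainable exponents consequently satisfies $d_0-\omega\le2(d_0-\omega)/d_0$. As $\omega\ge2$, this forces $d_0=\omega$.
\end{proof}

\subsection{Proof of Lemma \ref{quadratic}}

\begin{proof}
Make $n_j=\lceil\Sigma_{jj}/D_{jj}\rceil$ copies of index $j$, at most $2p$ in all. Let $\tilde D$ be diagonal with entry $n_jD_{jj}$ at each copy of $j$. Put $U_0=P\Sigma P^\top$, $U_1=U_0+\tilde D$, and
\[
\tilde Q(X)=\tilde\ell(X)+\|X\|_{U_0}^2+\|X\|_{U_1}^2 .
\]
Since $\tilde D\succeq PDP^\top$, \eqref{jensen} gives $Q(P^\top XP)\le\tilde Q(X)$. Equality holds when $X$ is constant on blocks of copies, because $\tilde DP=PDP^\top P$. The two problems thus have the same minimum, and any starting point lifts without changing its objective value. Moreover,
\begin{equation}\label{class}
0\preceq U_0\preceq U_1,\qquad 0\prec\diag(U_1)\preceq2U_1 .
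\end{equation}

It suffices to halve the expected suboptimality, at expected cost $O(n^{\omega+\eta})$, for every problem of order $n$ that has the form $\tilde Q$ and satisfies \eqref{class}. This class is closed under diagonal rescaling, under translation of $X$, and under restriction to a principal submatrix. We may thus assume $\diag(U_1)=I$, so that $I/2\preceq U_1\preceq nI$. The quadratic part then has condition number $O(n^2)$, and proximal gradient descent halves the suboptimality at cost $O(n^{\omega+2})$.

Suppose that halving is possible at expected cost $O(n^d)$ with $d>\omega$. Translate the current point to $0$, with $\tilde Q(0)=0$, and let $H$ be the minimizer. Let $B_1,B_2$ be independent diagonal matrices with independent Bernoulli entries of mean $q$, and put
\[
X=(B_1HB_2+B_2HB_1)/16 .
\]
Each $X_{jk}$ is $H_{jk}$ times a number in $[0,1]$ with mean $q^2/8$. By convexity,
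\[
\E\tilde\ell(X)\le\frac{q^2}8\tilde\ell(H)\le\frac{q^2}8\{\tilde Q(H)-\|H\|_{U_1}^2\}.
\]
Also $\E B_iU_1B_i=q^2U_1+q(1-q)I\preceq2qU_1$, so
\[
\E\{\|X\|_{U_0}^2+\|X\|_{U_1}^2\}\le\frac2{64}\E\|U_1^{1/2}B_1HB_2U_1^{1/2}\|_F^2\le\frac{q^2}8\|H\|_{U_1}^2 .
\]
Hence $\E\tilde Q(X)\le q^2\tilde Q(H)/8$. The matrix $X$ is supported on the principal submatrix of indices selected by $B_1$ or $B_2$, whose number is binomial with mean at most $2qn$. Applying the assumed method to that submatrix removes, in expectation, a fraction $q^2/16$ of the suboptimality.

With $q=n^{\omega/d-1}$, each such round costs $O(n^\omega)$ in expectation, and $O(q^{-2})$ rounds halve the suboptimality. This replaces $d$ by $\omega+2(d-\omega)/d$, and iterating this map brings $d$ arbitrarily close to $\omega$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Optimality means that $\Sigma^*_{jk}\in\partial\psi_{jk}(\Omega^*_{jk})$ for all $j,k$. Thus $F(\Omega)-F(\Omega^*)\ge\phi_{\Sigma^*}(\Omega-\Omega^*)$. By \eqref{phi}, if $\phi_{\Sigma^*}(\Omega-\Omega^*)\le\Delta\le1/100$, then
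\begin{equation}\label{close}
\|\Omega-\Omega^*\|_{\Sigma^*}\le1/6,\qquad\|\Omega-\Omega^*\|_F^2\le3\rho_1(\Omega^*)^2\Delta .
\end{equation}

\subsubsection{Proof of part (a)}

\begin{proof}
The change of variables alters $F$ only by a constant, so we work in the new variables. The matrix $\Xi$ is a subgradient of $F$ at $\Omega^+$. If a trial succeeds, then for any $X$, with $r=\|X\|_{(\Omega^+)^{-1}}$,
\[
F(\Omega^++X)-F(\Omega^+)\ge-\frac r{10}+\frac{r^2}{2(1+r)}\ge-\frac1{100}.
\]
Every successful trial therefore returns a valid point.

We next show that a trial with $\hat R\ge R$ succeeds with probability at least $127/128$. In such a trial, $\|\Omega^*\|_\infty\le\hat K$ and $|\Sigma^*_{jk}|\le1$. Hence
\[
\bar\psi_{jk}(x)\ge\psi_{jk}(\Omega^*_{jk})+\Sigma^*_{jk}(x-\Omega^*_{jk}),
\]
with equality at $x=\Omega^*_{jk}$. In particular, $\bar\psi$ is finite and separable with slope one. Put $\bar F=\bar\psi-\log\det$ and
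\[
\Pi_\nu(\Omega)=\bar F(\Omega)-\bar F(\Omega^*)+\nu\|\Omega\|_1\ \ge\ \phi_{\Sigma^*}(\Omega-\Omega^*)+\nu\|\Omega\|_1 .
\]
Initially, $\Pi_1(I)\le\|I-\Omega^*\|_1+\log\det\Omega^*+p\le4p\hat K$.

Suppose that the stage with parameter $\nu$ begins with $\Pi_\nu\le8\nu p\hat K$. Since $\Pi_\nu$ never increases, $\|\Omega\|_1\le8p\hat K$ throughout the stage. The problem in step 2(b) is $2$-regular with $|w|\le10p\hat K$. The absolute row sums of $\Omega^*-\Omega$ are at most $w_j$, so its value is at least $\Pi_\nu(\Omega)-\nu p\hat K$. By \eqref{quality}, the step has quality $\theta=c\hat K^{-2}L^{-4}$. After any batch of $\lceil2/\theta\rceil$ rounds, conditionally on the start of the batch,
\[
\E\Pi_\nu\le(1+7e^{-2})\nu p\hat K\le2\nu p\hat K .
\]
By Markov's inequality, the batch ends with $\Pi_\nu\le4\nu p\hat K$ with probability at least $1/2$, and this bound persists once reached. A stage contains at least $L$ batches. Except with probability $2^{-L}$, it therefore ends with $\Pi_{\nu/2}\le\Pi_\nu\le8(\nu/2)p\hat K$, as the next stage requires.

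Choose the constant in $L$ so that $(L+1)2^{-L}\le1/128$ and $4p\hat K2^{-L}\le10^{-6}(p\hat K)^{-4}$. With probability at least $127/128$, \eqref{close} then shows that step 2 ends with
\[
\|\Omega-\Omega^*\|_F\le\frac1{500p^2\hat K}.
\]
Since $\tr\Sigma^*\le p$, we have $\Omega^*\succeq I/p$. On the Frobenius ball of radius $1/(2p)$ about $\Omega^*$, the Hessian of $-\log\det$ thus lies between $0$ and $1/t$. The map $\Omega\mapsto\Omega^+$ is nonexpansive on this ball and fixes $\Omega^*$. It follows that $\Omega^+$ lies in the ball, so that $0\prec\Omega^+\preceq2\hat KI$, and
\[
\|\Xi\|_{\Omega^+}\le2\hat K\cdot8p^2\|\Omega-\Omega^+\|_F\le32p^2\hat K\|\Omega-\Omega^*\|_F<1/10 .
\]
The trial succeeds.

Whether or not $\hat R\ge R$, the test in step 2(a) ensures that $\E|J|\le20p$. Applying Lemma \ref{solver} with $\eta/2$, a trial has expected cost $O(p^{\omega+\eta}\hat K^{2+\eta})$. The first trial has $\hat K=1\le K$, and each doubling of $\hat R$ multiplies $\hat K^{2+\eta}$ by a factor between $4$ and $64$. The costs up to the first trial with $\hat R\ge R$ form a geometric sum. After that trial, the bounds on the expected costs decrease by the factor $64/128$. The total is $O(p^{\omega+\eta}K^{2+\eta})$.
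\end{proof}

\subsubsection{Proof of part (b)}

\begin{proof}
Let $\Delta=F(\Omega)-F(\Omega^*)\le1/100$ and $H=\Omega^*-\Omega$. By \eqref{close}, $\frac56\Omega^*\preceq\Omega\preceq\frac76\Omega^*$ and $\|H\|_\Sigma\le1/5$.

\emph{The metric.} These bounds give $\chi_1(\Omega)\le C\chi_1(\Omega^*)$. Let $r_j^*$ and $m^*$ be the values of $r_j$ and $m$ at $\Omega^*$. Diagonal dominance, applied to the matrix with entries $\Omega^*_{jk}(\Sigma^*_{jj}\Sigma^*_{kk})^{1/2}$, gives $\Sigma^*\succeq\diag(\Sigma^*_{jj}/r^*_j)$. By the Cauchy--Schwarz inequality,
\[
\sum_{j,k}|H_{jk}|\sqrt{\Sigma^*_{jj}\Sigma^*_{kk}}\le\|H\|_{\Sigma^*}\sum_jr_j^*\le pm^*/6 .
\]
So $m\le7m^*/5$, and hence $\hat\chi\le C\chi$. The ratio defining $\chi_1$ is monotone in each of $x$ and $y$ separately, so only the extreme eigenvalues of $\Sigma$ are needed to compute it. They are found within a factor of two from $\tr\Sigma^{2^i}$ and $\tr\Omega^{2^i}$, with $2^i\ge\log_2p$, by repeated squaring.

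Both choices of $D$ have $\sum_j\Sigma_{jj}/D_{jj}=p$, and both satisfy
\[
\|X\|_U^2\le\hat\chi\{\|X\|_\Sigma^2+2\gamma_2\|X\|_F^2\}.
\]
For the first choice this follows by diagonalizing $\Sigma$, and for the second it follows from $D\preceq m\Sigma$. Thus $\mathcal M$ is $\mu$-strongly convex in $\|\cdot\|_U$, with $\mu=1/\hat\chi=4a^2\le1$. Lemma \ref{quadratic} applies in step 2(b), and it gives the stated cost per iteration.

\emph{The inner loop.} We include the standard argument for acceleration. In this paragraph all norms are $\|\cdot\|_U$. Let $X^*$ minimize $\mathcal M$, and put
\[
f=\mathcal M-\mathcal M(X^*),\qquad f_Y=f+\|\cdot-Y\|^2,\qquad \Lambda=f(X)+a^2\|Z-X^*\|^2 .
\]
Since $2a^2\|X-X^*\|^2\le f(X)$, we have $f_Y(X)\le f(X)+a^2\|Z-X\|^2\le2\Lambda$. The error $\varepsilon=f_Y(X^+)-\min f_Y$ therefore has conditional mean at most $a\Lambda/(8\hat\chi)$.

Let $\hat X$ minimize $f_Y$, and let $\bar X=(1-a)X+aX^*$. Strong convexity gives $\|X^+-\hat X\|^2\le\varepsilon$ and $(1+\mu/2)\|\bar X-\hat X\|^2\le f_Y(\bar X)-\min f_Y$. By Young's inequality,
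\[
f(X^+)+\|\bar X-X^+\|^2\le f(\bar X)+\|\bar X-Y\|^2+(2+2/\mu)\varepsilon .
\]
The left side is the next value $\Lambda^+$ of $\Lambda$. On the right side,
\begin{align*}
f(\bar X)&\le(1-a)f(X)-2a^3(1-a)\|X-X^*\|^2,\\
\|\bar X-Y\|^2&=a^2\|a(X^*-X)+(1-a)(X^*-Z)\|^2\le a^3\|X-X^*\|^2+(1-a)a^2\|Z-X^*\|^2 .
\end{align*}
As $a\le1/2$, we get $\Lambda^+\le(1-a)\Lambda+4\hat\chi\varepsilon$, and so $\E(\Lambda^+\mid\text{past})\le(1-a/2)\Lambda$. Initially $\Lambda\le3f(0)/2$. The final $X$ thus satisfies $\E f(X)\le f(0)/2$, that is, $\E\mathcal M(X)\le\mathcal M(X^*)/2$.

\emph{The outer step.} By \eqref{phi}, $\phi_\Sigma(H)\ge\|H\|_\Sigma^2/4$. Hence
\[
\mathcal M(X^*)\le\mathcal M(H/4)\le-\tfrac14\{\Delta+\phi_\Sigma(H)\}+\tfrac1{16}\|H\|_\Sigma^2\le-\Delta/4 .
\]
When $\|X\|_\Sigma\le1/2$, \eqref{phi} also gives $F(\Omega+X)-F(\Omega)\le\mathcal M(X)-\|X\|_\Sigma^2/5$. Every $X$ with $\mathcal M(X)\le0$ lies in this ball. Otherwise, scaling $X$ to the boundary would preserve $\mathcal M\le0$ and decrease $F$ by at least $1/20>\Delta$. Step 3 therefore never increases $F$, and it decreases $F$ by at least $\Delta/8$ in expectation. Induction on $k$ and \eqref{close} complete the proof.
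\end{proof}

\subsubsection{Proof of part (c)}

\begin{proof}
Evaluate $v$ and $m$ at $\Omega^*$. The first claim follows from $v\le\rho_1(\Sigma^*)$ and $m\le K$. Taking the inner product of the optimality condition with $\Omega^*$ gives
\[
\tr(S\Omega^*)+\gamma_1\|\Omega^*\|_1+2\gamma_2\|\Omega^*\|_F^2=p .
\]
If $S\succeq0$, then $\|\Omega^*\|_1\le p/\gamma_1$ and $\|\Omega^*\|_F^2\le p/(2\gamma_2)$. The first inequality gives
\[
m\le\max_j\Sigma^*_{jj}/\gamma_1\le(1+\gamma_1+2\gamma_2\max_j\Omega^*_{jj})/\gamma_1 .
\]
The second gives $\tr\Omega^*\le p/\sqrt{2\gamma_2}$, and so $v\le1+\gamma_1+\sqrt{2\gamma_2}$. With $u=v/\sqrt{2\gamma_2}$,
\[
\chi_1(\Omega^*)\le1+2v\rho_1(\Omega^*)+u^2\le1+2u\sqrt p+u^2\le\sqrt p\,(1+u)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{sharp}}

\begin{proof}
Let $\Sigma_0=I+\mathbf 1\mathbf 1^\top$ and $\Omega_0=\Sigma_0^{-1}=I-\mathbf 1\mathbf 1^\top/(p+1)$. The sign matrix of $\Omega_0$ is $Z=2I-\mathbf 1\mathbf 1^\top$, and $S_0+Z/8=\Sigma_0-\Omega_0/4$. The positive function $h(x)=2(\sqrt{x^2+1}-x)$ satisfies $1/h(x)-h(x)/4=x$. The matrix $\Omega_\epsilon=h(S+Z/8)$, defined through the spectrum, therefore solves \eqref{gen} provided that its sign matrix is $Z$.

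On the orthogonal complement of $\mathbf 1$, the matrix $S_0+Z/8$ acts as $3/4$. Since $E\mathbf 1=0$ and $h(3/4)=1$,
\begin{equation}\label{expand}
\Omega_\epsilon=\Omega_0+h(\tfrac34I+\epsilon E)-I=\Omega_0-\tfrac45\epsilon E+\tfrac{64}{125}\epsilon^2E^2+O(\epsilon^3)
\end{equation}
in spectral norm. As $|h'|\le2$ on $[0,\infty)$, each entry of $\Omega_\epsilon$ is within $2\epsilon<1/(p+1)$ of the corresponding entry of $\Omega_0$. The signs are thus unchanged, and $\Omega^*=\Omega_\epsilon$. We also have $R\le3$, $S\succ0$ and $S_{jj}\le2$, so $K\le9$.

For (a), the GEN-ISTA update with step size $t$ soft thresholds $\Omega-t(S_0-\Omega^{-1}+\Omega/4)$ at level $t/8$. No entry of $\Omega_0$ is zero, so the update is differentiable at $\Omega_0$, with derivative $X\mapsto X-t(\Sigma_0X\Sigma_0+X/4)$. Among its eigenvalues are $1-t\{(p+1)^2+1/4\}$ and $1-5t/4$. For every $t$, one of these has absolute value at least
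\[
\frac{(p+1)^2-1}{(p+1)^2+3/2}\ge1-\frac5{2p^2}.
\]

For (b), let $A$ and $B$ be the two integer matrices, and take
\[
E=\frac1{4nb}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes
\begin{pmatrix}0&A&0\\A^\top&0&B\\0&B^\top&0\end{pmatrix}.
\]
Then $E\mathbf 1=0$, $\|E\|_\infty\le1$, and one block of $E^2$ equals $2AB/(4nb)^2$. By \eqref{expand}, a solution accurate to $\epsilon^3$ determines every entry of $AB$ within $O(n^2b^2\epsilon)$. If $\epsilon$ is a sufficiently small constant multiple of $(nb)^{-2}$, rounding recovers $AB$.
\end{proof}

\end{document}
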